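# Finite Populations of Best Responders Have No Universal Error Exponent in Contractive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth contractive population game, the mean-field best response dynamic drives the Nash gap to zero at an exponential rate that does not depend on the game. We ask how many agents are needed for a finite population to come close to this prediction. Our $N$ agents have Poisson clocks, adopt exact best responses, and break ties independently of their current strategies. For every $k$, we construct a linear contractive game with $O(k^2)$ strategies in which every stationary distribution has expected gap at least $cN^{-1/(k+1)}$. Hence best response admits no polynomial mean-field error bound with a game-independent exponent that is uniform over initial states, even on a finite horizon. Conversely, in every Lipschitz contractive game whose payoff differences span a space of dimension $d$, the expected gap is $O((\log N/N)^{1/(d+2)})$ after a transient. The worst-case exponent in dimension $d\ge2$ therefore lies between $1/(d+2)$ and $3/(d+2)$.

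## 1 Introduction

Population games describe many identical agents whose payoffs depend on the fractions of the population using each strategy. They serve as models of congestion, of evolution and of distributed control (Sandholm, 2010). Much of their convergence theory concerns *contractive* games, also called stable or monotone games, in which several standard learning rules lead to Nash equilibrium (Hofbauer and Sandholm, 2009; Park et al., 2019).

That theory concerns a continuum of agents. To apply it to a population of size $N$, one needs to know how large $N$ must be. We study this question for the best response rule.

### 1.1 Population Games and Mean-Field Approximation

Let $X^N$ be the vector of strategy fractions. When the learning rule is Lipschitz continuous, $X^N$ is close to the solution $x$ of a differential equation, in the sense that

$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t\in[0,T]}\|X^N(t)-x(t)\|_2\ge\epsilon\Big)=0. \tag{1}$$

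This goes back to Kurtz (1970). Benaïm and Weibull (2003) bound the probability in (1) by a quantity that is exponentially small in $\epsilon^2N$. Kara and Martins (2023) obtain an explicit bound by elementary means, under which a population of order $\epsilon^{-3}$ suffices. In both results, the game affects the constants but not the exponent relating $N$ to $\epsilon$.

### 1.2 Towards Error Bounds for Best Response

The best response rule (Gilboa and Matsui, 1991) is discontinuous, and its mean field is a differential inclusion. Gast and Gaujal (2012) and Roth and Sandholm (2013) proved the analogue of (1) for such inclusions. Gast and Gaujal also give a rate under a one-sided Lipschitz condition, which contractivity of the game does not supply. To our knowledge, the size of the finite-population error in general contractive games has not been determined.

There is reason to expect a universal exponent, because the mean field converges at the same exponential rate in all smooth contractive games. We show that none exists, already for linear games. We also prove an upper bound, which identifies the worst-case exponent within a factor of three in terms of the dimension of the game.

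The closest earlier work concerns deterministic fictitious play in zero-sum games. Robinson (1951) proved its convergence and Shapiro (1958) extracted a rate. Our upper bound adapts their induction to nonlinear contractive games with noise.

Daskalakis and Pan (2014) produced slow trajectories of fictitious play using adversarial tie-breaking. Wang (2025) obtained the rate $t^{-1/3}$ without recurring ties by repeatedly restarting rock-paper-scissors. Abernethy et al. (2026) made this idea recursive and obtained the rate $t^{-1/k}$ for every $k$. Our construction shares their plan of running an inner game, resetting it, and running it again.

Those constructions follow one exactly timed trajectory from a prescribed start. A finite population is perturbed at every revision and may start anywhere. Our new ingredient is a reset that uses the dissipation allowed in a contractive game. It tolerates noise, and it recovers from every initial state.

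Section 2 sets up the model, and Section 3 states and proves the results.

## 2 Population Games with Finitely Many Agents

### 2.1 The Strategic Environment

Each of $N$ agents uses one of $n$ strategies. The population state $X^N$ takes values in $\mathbb X^N:=\Delta\cap\frac1N\mathbb Z^n$, where $\Delta$ is the probability simplex. A game is a Lipschitz map $\mathcal F:\Delta\to\mathbb R^n$, and $\mathcal F_i(\mathrm x)$ is the payoff of strategy $i$. The game is *linear* if $\mathcal F(\mathrm x)=\mathsf A\mathrm x$ for a matrix $\mathsf A$. It is *contractive* if

$$\langle \mathrm x-\mathrm x',\mathcal F(\mathrm x)-\mathcal F(\mathrm x')\rangle\le0\qquad\text{for all }\mathrm x,\mathrm x'\in\Delta.$$

We measure departure from equilibrium by the *Nash gap*

$$G(\mathrm x):=\max_i\mathcal F_i(\mathrm x)-\langle \mathrm x,\mathcal F(\mathrm x)\rangle.$$

It is nonnegative and Lipschitz, and it vanishes exactly at Nash equilibria.

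The *dimension* $d$ of the game is the dimension of the linear span of the functions $\mathcal F_i-\mathcal F_j$. Thus $d\le n-1$, and $d\le\operatorname{rank}\mathsf A$ for a linear game.

### 2.2 The Revision Paradigm

The agents revise at the ticks of independent Poisson clocks of rate $\lambda$. Let $\mathrm{BR}(\mathrm x)$ be the set of probability vectors supported on $\arg\max_i\mathcal F_i(\mathrm x)$. A *tie-breaking rule* assigns to each state a vector $\mathcal B(\mathrm x)\in\mathrm{BR}(\mathrm x)$. An agent who revises at state $\mathrm x$ draws its new strategy from $\mathcal B(\mathrm x)$, independently of its current strategy. Our results hold for every such rule, with constants that do not depend on it.

### 2.3 The Population State as a Markov Process

Write $X_t$, for $t=0,1,2,\dots$, for the state after $t$ revisions. Let $b_t$ and $I_{t+1}$ be the strategies adopted and abandoned at the next revision, and let $\mathcal H_t$ be generated by $X_0,b_0,\dots,X_t,b_t$. With $\mathbf e^i$ denoting the canonical basis vectors,

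$$X_{t+1}=X_t+\frac{\mathbf e^{b_t}-\mathbf e^{I_{t+1}}}N,\qquad \mathbb E[\mathbf e^{I_{t+1}}\mid\mathcal H_t]=X_t. \tag{2}$$

The process $X^N$ is this chain run at the ticks of an independent Poisson process of rate $\lambda N$. The two have the same stationary distributions. From any initial state, the law of $X^N(t)$ converges to one of them.

## 3 Main Results

The mean field of (2) is the best response dynamic

$$\dot x\in\lambda\big(\mathrm{BR}(x)-x\big). \tag{3}$$

Two known results connect it to the finite population and to equilibrium.

> ***The Approximation Result of Gast & Gaujal and Roth & Sandholm:*** *If $X^N(0)\to\mathrm x_0$, then for every $T>0$ the uniform distance on $[0,T]$ between $X^N$ and the set of solutions of (3) from $\mathrm x_0$ tends to zero in probability.*

> ***The Convergence Result of Hofbauer & Sandholm:*** *In a continuously differentiable contractive game, every solution of (3) satisfies*
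> $$G(x(t))\le e^{-\lambda t}G(x(0)). \tag{4}$$

We need (4) only for linear games, where it is quick to check. For almost every $t$ we have $\dot x=\lambda(b-x)$ with $b\in\mathrm{BR}(x(t))$. The function $\max_i\mathcal F_i(x(\cdot))-\langle b,\mathcal F(x(\cdot))\rangle$ is minimal at $t$, so

$$\tfrac{d}{dt}G=\langle b-x,\mathsf A\dot x\rangle-\langle\dot x,\mathsf Ax\rangle\le-\lambda G.$$

These results leave two questions open.

- How fast does the long-run gap of the finite population vanish as $N$ grows?
- Does (3) admit a finite-$N$ error bound like those available for Lipschitz rules?

Our main theorem addresses both.

> **Theorem 1.** *For every integer $k\ge1$ there are a linear contractive game, with $O(k^2)$ strategies and dimension at most $3k-1$, and a constant $c>0$ with the following property. For every $N$, every tie-breaking rule and every stationary distribution $\pi$ of $X^N$,*
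> $$\mathbb E_\pi[G]\ \ge\ c\,N^{-1/(k+1)}.$$
> *In particular, $\lim_{t\to\infty}\mathbb E[G(X^N(t))]\ge cN^{-1/(k+1)}$ from every initial state.*

The game does not depend on $N$. Rescaling places its payoffs in $[-1,1]$ without changing the process. The next theorem shows that the exponent cannot deteriorate much faster with the dimension.

> **Theorem 2.** *For every Lipschitz contractive game of dimension $d$ there is a constant $C$ such that, for all $N\ge2$, all $t\ge0$, all tie-breaking rules and all initial states $\mathrm x_0\in\mathbb X^N$,*
> $$\mathbb E[G(X^N(t))]\ \le\ e^{-\lambda t}G(\mathrm x_0)+C\Big(\frac{\log N}N\Big)^{1/(d+2)}.$$

Let $\alpha_d$ be the supremum of all $\alpha$ such that the long-run expected gap is $O(N^{-\alpha})$ in every Lipschitz contractive game of dimension at most $d$. Taking $k=\lfloor(d+1)/3\rfloor$ in Theorem 1 gives

$$\frac1{d+2}\le\alpha_d\le\frac3{d+2}\qquad(d\ge2).$$

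So, in the worst case, a long-run gap of $\epsilon$ requires $\epsilon^{-\Theta(d)}$ agents as $\epsilon\to0$. In terms of the number of strategies, our bounds place the exponent between $1/(n+1)$ and $O(1/\sqrt n)$, and we do not close that gap.

Theorem 1 also limits approximation over a finite horizon.

**Corollary 1.** *Consider the game of Theorem 1 and any $T>0$. There is $c_T>0$ such that, for every $N$ and every tie-breaking rule, some $\mathrm x_0\in\mathbb X^N$ satisfies*

$$\mathbb E\Big[\inf_x\|X^N(T)-x(T)\|_2\ \Big|\ X^N(0)=\mathrm x_0\Big]\ge c_TN^{-1/(k+1)},$$

*where the infimum is over the solutions of (3) from $\mathrm x_0$.*

**Proof.** Let $\mathfrak d$ be the largest value of the left side over $\mathrm x_0$, and let $L_G$ be a Lipschitz constant of $G$. Start $X^N$ from a stationary distribution $\pi$. By (4), $\mathbb E_\pi[G]\le e^{-\lambda T}\mathbb E_\pi[G]+L_G\mathfrak d$. Now apply Theorem 1. ∎

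The loss comes from exact optimization. In a linear contractive game, let the agents instead make logit choices with noise level $\theta\le1$, and put

$$G_\theta(\mathrm x):=\theta\log\sum_ie^{\mathcal F_i(\mathrm x)/\theta}-\langle\mathrm x,\mathcal F(\mathrm x)\rangle\ \ge\ G(\mathrm x).$$

A standard second-order expansion bounds the expected change of $G_\theta$ in one revision by $(\theta\log n-G_\theta)/N+C/(\theta N^2)$. With $\theta=N^{-1/2}$, the stationary gap is therefore $O(N^{-1/2})$, even in the games of Theorem 1.

### 3.1 Proof of Theorem 1

Our strategies are vectors, and the gap is at least a constant times the norm of the agents' average vector. We show that the sum of their vectors has size at least of order $N^{k/(k+1)}$. The game is built in $k$ levels.

- Each level has a rock-paper-scissors game, its *clock*, and a *register* that holds the previous level. The clock has three phases, whose lengths are proportional to its amplitude $a$.
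- In the first phase, the previous level is played. If it starts near zero, it reaches size $a^\gamma$, where $\gamma$ is its own growth exponent. A proportional amount is added to the amplitude of the clock.
- In the other two phases, weak dissipative strategies return the register to the vicinity of zero. This costs the clock only part of its gain.

The amplitude thus grows by about $a^\gamma$ every $a$ revisions, so the new growth exponent is $1/(2-\gamma)$. The first level has $\gamma=1/2$, owing to the randomness of the revisions.

The proof uses the following standard tools.

- Lyapunov's theorem for Hurwitz matrices.
- The Arzelà–Ascoli theorem.
- The Azuma–Hoeffding inequality.
- Optional stopping and Doob's maximal inequalities.

From here on, $|\cdot|$ is the Euclidean norm and time counts revisions.

#### 3.1.1 The Games

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $M_\circ=\operatorname{diag}(J,-1)$. We first show that the one dissipative coordinate of $M_\circ$ suffices to steer all three coordinates to zero.

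**Lemma 1.** *There are a finite set $E\subset\mathbb R^3$, with $0$ in the interior of its convex hull, and an inner product $\langle\cdot,\cdot\rangle_*$ such that $\langle z,e\rangle_*\le-\|z\|_*$ whenever $e$ maximizes $\langle e,M_\circ z\rangle$ over $E$.*

**Proof.** The matrix

$$S=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix}$$

is positive definite. The characteristic polynomial of $SM_\circ$ is $s^3+2s^2+s+1$, which is Hurwitz. Hence some inner product satisfies $\langle z,SM_\circ z\rangle_*<0$ for all $z\ne0$.

On the ellipsoid $\{e:\langle e,S^{-1}e\rangle=1\}$, the unique maximizer of $\langle e,M_\circ z\rangle$ is a positive multiple of $SM_\circ z$. By compactness, it satisfies $\langle z,e\rangle_*\le-2c\|z\|_*$ for some fixed $c>0$. The maximizers over a sufficiently dense finite subset of the ellipsoid are uniformly close to it, so they satisfy $\langle z,e\rangle_*\le-c\|z\|_*$. Let $E$ be such a subset multiplied by $1/c$. ∎

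A *level-$m$ vector* is $y=(r^m,z)\in\mathbb R^{3m-1}$, where $r^m\in\mathbb R^2$ and the register is

$$z=(z^{m-1},\dots,z^1),\qquad z^j=(r^j,q^j)\in\mathbb R^2\times\mathbb R.$$

At level $1$ there is no register. Deleting $q^{m-1}$ from $z$ leaves a level-$(m-1)$ vector, which we denote by $\hat z$. Put $\Gamma(z):=\sum_j\|z^j\|_*$.

For a number $\Lambda_m\ge1$, the clock vectors and their linear forms are

$$c_1^m=-\Lambda_m(1,1),\quad c_2^m=(1,0),\quad c_3^m=(0,1),\qquad \phi_i^m(r):=\langle c_i^m,Jr\rangle.$$

These forms vanish on three lines that do not depend on $\Lambda_m$.

Set $\Lambda_1=1$ and $W_1=\{c_1^1,c_2^1,c_3^1\}$. Given $W_{m-1}$, with $0$ in the interior of its convex hull, we build $W_m$ in four steps.

1. The *engine set* $V_m$ consists of the registers $v$ with $\hat v\in W_{m-1}$ whose $q^{m-1}$-coordinate is $\pm1$ if $m=2$, and is $0$ if $m>2$.
2. The *eraser set* is $E_m:=\epsilon_m\big(g_m+(E^1\cup\dots\cup E^{m-1})\big)$, where $E^j$ is the copy of $E$ in block $j$.
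   - Choose $g_m$ so that $\Gamma(g_m)\le1/4$, so that $0$ is interior to $\operatorname{conv}E_m$, and so that no $r^j$-component of a point of $E_m$ lies on the three lines. Almost every small $g_m$ will do.
   - Choose $\epsilon_m>0$ so small that each $v\in E_m$ has $2\hat v\in\operatorname{conv}W_{m-1}$ and has its $q^{m-1}$-coordinate in $[-1,1]$.
3. With $\rho_m:=\max\{\Gamma(v):v\in V_m\cup E_m\}$, choose $\Lambda_m$ so that
$$\epsilon_m(\Lambda_m-2)/4\ge2\rho_m+3. \tag{5}$$
4. Set $W_m:=(\{c_1^m\}\times V_m)\cup(\{c_2^m,c_3^m\}\times E_m)$.

Since $0\in\operatorname{conv}V_m$ and $0$ is interior to $\operatorname{conv}E_m$, the origin is interior to $\operatorname{conv}W_m$. Also, $W_k$ has at most $6+k(k-1)\,\#E$ elements.

Only after all these sets are fixed do we choose weights $1=\Omega_1\le\Omega_2\le\dots\le\Omega_k$. They define

$$\tilde M_m:=\operatorname{diag}(\Omega_{m-1}M_\circ,\dots,\Omega_1M_\circ),\qquad M_m:=\operatorname{diag}(\Omega_mJ,\tilde M_m).$$

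The game of Theorem 1 has strategy set $W_k$ and payoffs

$$\mathcal F_w(\mathrm x):=\langle w,M_k\bar y\rangle,\qquad \bar y:=\sum_{w'\in W_k}\mathrm x_{w'}w'.$$

It is linear and has dimension at most $3k-1$. It is contractive because $M_k+M_k^\top\preceq0$. As $M_k$ is invertible and $0$ is interior to $\operatorname{conv}W_k$,

$$G(\mathrm x)\ge\max_{w\in W_k}\langle w,M_k\bar y\rangle\ge c|\bar y|. \tag{6}$$

We need one more property. The $r^j$-component of a strategy in $W_k$ is either a level-$j$ clock vector or a point off the three lines. Among these components, $\phi_i^j$ vanishes only at $c_i^j$, which is nonzero. So if $w$ is drawn from $\mathrm x$, the mean of $w$ and the variance of $\phi_i^j(r^j(w))$ cannot both vanish. By compactness, there is $\nu>0$ such that

$$\operatorname{Var}_{\mathrm x}\big[\phi_i^j(r^j(w))\big]+|\bar y|\ge\nu\qquad\text{for all }\mathrm x,\ i,\ j. \tag{7}$$

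Let $B:=2\max_{w\in W_k}|w|$. Neither $B$ nor $\nu$ depends on the weights.

#### 3.1.2 Runs

An inner level is driven by outside noise and is sometimes interrupted. We therefore do the induction over a larger class of processes.

A *level-$m$ run* is a process $(y_t,w_t,\xi_t,\delta_t)_{t\geq0}$, adapted to a filtration $(\mathcal H_t)$, with the following properties.

- **(R1)** $w_t$ maximizes $\langle w,M_my_t\rangle$ over $W_m$.
- **(R2)** $\mathbb E[\xi_{t+1}\mid\mathcal H_t]=0$, $|\xi_{t+1}|\le B$, $|y_{t+1}-y_t|\le B$, and
$$|y_{t+1}-y_t-w_t-\xi_{t+1}|\le\delta_t\le3B.$$
- **(R3)** $\mathbb E\big[\phi_i^j(r^j(\xi_{t+1}))^2\mid\mathcal H_t\big]+\delta_t\ge\nu$ for all $i$ and all $j\le m$.

We write $D_t:=\sum_{s<t}\delta_s$. A run shifted to a stopping time is again a run.

**Lemma 2.** *The weights can be chosen so that for each $m\le k$ there is $\kappa_m>0$ with the following property. For every level-$m$ run, every $T\ge1$ and every stopping time $\tau$ with $T\le\tau\le4T$,*

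$$\mathbb E\big[1+|y_0|+|y_\tau|+D_\tau\ \big|\ \mathcal H_0\big]\ge\kappa_mT^{m/(m+1)}. \tag{8}$$

This lemma implies Theorem 1. Start the chain (2) from $\pi$ and let $y_t$ be the sum of the agents' strategy vectors. Let $w_t$ and $w_{t+1}^-$ be the vectors adopted and abandoned at the next revision, and put

$$\xi_{t+1}:=y_t/N-w_{t+1}^-,\qquad\delta_t:=|y_t|/N.$$

By (2) and (7), this is a level-$k$ run. Taking $T=\tau=N$ and using stationarity gives

$$1+3\,\mathbb E|y_0|\ge\kappa_kN^{k/(k+1)}.$$

Moreover, $\mathbb E[y_1\mid\mathcal H_0]=(1-1/N)y_0+w_0$, so $2\,\mathbb E|y_0|\ge\min_{w\in W_k}|w|>0$. Therefore $\mathbb E|y_0|\ge cN^{k/(k+1)}$ for all $N$, and (6) gives the theorem.

We prove Lemma 2 by induction. Fix $m$, and suppose that the weights below level $m$ have been chosen and that (8) holds below level $m$. We drop the level index from $\Omega_m,\Lambda_m,\epsilon_m,\rho_m,c_i^m,\phi_i^m$ and $r^m$, and we write $q$ for $q^{m-1}$.

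Expectations are conditional on $\mathcal H_0$. The positive constants $c$ and $C$ may change from line to line. They may depend on everything fixed so far, but **not on $\Omega$ or on the run**.

#### 3.1.3 The Clock

For $m\ge2$, let

$$f(z):=\max_{v\in V_m}\langle v,\tilde M_mz\rangle-\max_{v\in E_m}\langle v,\tilde M_mz\rangle,$$

and let $f:=0$ for $m=1$. This function is $C$-Lipschitz and $f(0)=0$. For $m\ge2$, the choice of $\epsilon$ gives

$$f(z)\ge\tfrac12\max_{w\in W_{m-1}}\langle w,M_{m-1}\hat z\rangle-C\mathbf 1_{\{m>2\}}|q|\ \ge\ c|\hat z|-C\mathbf 1_{\{m>2\}}|q|. \tag{9}$$

Define

$$U_1:=\phi_1(r)+f(z)/\Omega,\quad U_2:=\phi_2(r),\quad U_3:=\phi_3(r),\quad H:=\max_iU_i.$$

By (R1), the clock component of $w_t$ is $c_{i_t}$ for an index $i_t$ that maximizes $U_i(y_t)$. We call $t$ an *engine step* if $i_t=1$, and an *erase step* otherwise. By (R2), $U=(U_1,U_2,U_3)$ satisfies

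$$U(y_{t+1})-U(y_t)=R\,\mathbf e^{i_t}+\phi(r(\xi_{t+1}))+O(\delta_t+1/\Omega),\qquad R:=\begin{pmatrix}0&-\Lambda&\Lambda\\ \Lambda&0&-1\\-\Lambda&1&0\end{pmatrix}. \tag{10}$$

Since $R_{ii}=0$, we have

$$H_t=H_0+P_t+Y_t+Q_t/\Omega+O(D_t), \tag{11}$$

where

$$P_t:=\sum_{s<t}\big(H_{s+1}-U_{i_s}(y_{s+1})\big),\qquad Y_t:=\sum_{s<t}\phi_{i_s}(r(\xi_{s+1})),\qquad Q_t:=\sum_{s<t,\ i_s=1}\big(f(z_{s+1})-f(z_s)\big).$$

The process $P$ is nondecreasing, $Y$ is a martingale with bounded increments, and $|Q_t|\le Ct$. The term $Q$ is what the register contributes to the clock.

The *amplitude* of the clock is

$$a:=\frac{(H-U_1)+\Lambda(H-U_2)+\Lambda(H-U_3)}{\Lambda^2}=\frac{(1+2\Lambda)H-f(z)/\Omega}{\Lambda^2}\ \ge0. \tag{12}$$

Consequently, for $s\le t$,

$$a_t-a_s=\frac{1+2\Lambda}{\Lambda^2}(P_t-P_s+Y_t-Y_s)+O\Big(D_t-D_s+\frac{t-s}\Omega\Big). \tag{13}$$

All terms involving $1/\Omega$ are absent when $m=1$.

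The *nominal orbit* is the solution of $\dot U\in R\operatorname{conv}\{\mathbf e^i:i\in\arg\max U\}$ through $U(y_0)$. Suppose that $a_0>0$. At a tie between an index and its cyclic successor, both columns of $R$ increase the successor's lead at the same positive rate. The orbit is therefore unique. It is periodic, and it passes through phases $1,2,3$ of lengths $a_0,\Lambda a_0,\Lambda a_0$. We extend it periodically to negative times.

**Lemma 3.**

*(a) For every integer $T\ge1$,*
$$\mathbb E[P_T+CD_T]\ge c\sqrt T-Ca_0-CT/\Omega.$$
*The last term is absent when $m=1$.*

*(b) There is $\eta_0>0$, depending only on $\Lambda$, with the following property. Suppose that $a_0\ge1/\eta_0$, that $\ell\le5\Lambda a_0$, and that*
$$\Big|U(y_t)-U(y_0)-\sum_{s<t}R\,\mathbf e^{i_s}\Big|\le\eta_0a_0\qquad\text{for all }t\le\ell.$$
*Then, for each $t\le\ell$, the nominal orbit is in phase $i_t$ at some time within $a_0/10$ of $t$.*

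**Proof.** (a) If $\mathbb ED_T\ge\nu T/2$, the claim is immediate. Otherwise, (R3) gives $\mathbb EY_T^2\ge\nu T/2$, while bounded increments give $\mathbb EY_T^4\le CT^2$. By Hölder's inequality, $\mathbb E|Y_T|\ge c\sqrt T$. Since $a_T\ge0$ and $P_T\ge0$, equation (13) yields

$$P_T\ge\max\{-Y_T,0\}-C(a_0+D_T+T/\Omega).$$

The maximum has expectation $\frac12\mathbb E|Y_T|$, which proves the claim.

(b) Suppose that there are counterexamples with $\eta_0\to0$. Subtract $H_0$ from every coordinate of $U$, and divide space and time by $a_0$. By the Arzelà–Ascoli theorem, a subsequence of the paths converges uniformly. Along a further subsequence, the controls $\mathbf e^{i_t}$ converge weakly, and their limit is supported on the maximal coordinates of the limiting path.

The limit thus solves the inclusion with amplitude $1$, so it is a nominal orbit. The offending index is then maximal on this orbit at a time whose distance from its own phases is at least $1/10$. This is impossible. ∎

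For $m=1$, optional stopping in (11) gives $\mathbb EH_\tau\ge H_0+\mathbb EP_{\lceil T\rceil}-C\,\mathbb ED_\tau$. Both $|H|$ and $a$ are at most $C|y|$, so Lemma 3(a) proves (8) at level $1$.

#### 3.1.4 One Round

Now let $m\ge2$ and $\gamma:=(m-1)/m$. The following potential counts a nonempty register as a debt against the clock:

$$Z_t:=\Omega H_t-K\Gamma(z_t)+K'D_t.$$

**Lemma 4.** *There is a constant $K$ such that, for every sufficiently large $\Omega$, some $K'>0$ has the following property. For every run there is an integer $\ell$, determined by $y_0$, such that $1\le\ell\le C+5\Lambda a_0$ and*

$$\mathbb E[Z_\ell-Z_0]\ge c\,\ell\,\max\{1,Z_0\}^{\gamma-1}.$$

**Proof.** Write $a=a_0$. Steps 1–5 treat the case $a\ge L$, where $L\ge20$ is a large constant fixed in Step 5.

*Step 1: the drift of the register.* For a constant $\mu>0$, let

$$\tilde\Gamma(z):=\sum_j\big(\|z^j\|_*^2+\mu^2\big)^{1/2}.$$

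Then $\Gamma\le\tilde\Gamma\le\Gamma+m\mu$ and $|\langle\nabla\tilde\Gamma(z),v\rangle|\le\Gamma(v)$. The Hessian of $\tilde\Gamma$ has norm $O(1/\mu)$.

At an erase step, the register component of $w_t$ is $v=\epsilon(g_m+e)$, where $e\in E^j$ and the pair $(j,e)$ maximizes $\Omega_j\langle e,M_\circ z_t^j\rangle$. This forces $\|z_t^j\|_*\ge c\,\Gamma(z_t)$. Hence there is a constant $C_0$ such that $\Gamma(z_t)\ge C_0\mu$ implies $\|z_t^j\|_*\ge2\mu$. In that case, Lemma 1 gives

$$\langle\nabla\tilde\Gamma(z_t),v\rangle\le\epsilon\big(1/4-2/\sqrt5\big)\le-0.6\,\epsilon.$$

Fix $\mu$ so large that the second-order term in any step is at most $\epsilon/10$. Then every erase step with $\Gamma(z_t)\ge C_0\mu$ satisfies

$$\tilde\Gamma(z_{t+1})\le\tilde\Gamma(z_t)-\epsilon/2+\zeta_{t+1}+C\delta_t,\qquad\zeta_{t+1}:=\langle\nabla\tilde\Gamma(z_t),z(\xi_{t+1})\rangle. \tag{14}$$

The $\zeta_{t+1}$, defined at all steps by this formula, are bounded martingale differences.

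*Step 2: the round and its good event.* Let $t_1$ be the first time, not earlier than $\Lambda a$, at which the nominal orbit begins phase $1$. Set

$$t_0:=t_1-(1+2\Lambda)a,\qquad\ell:=\lceil t_1+\Lambda a\rceil\le5\Lambda a.$$

For a small constant $\eta>0$, let $\mathfrak G$ be the event that $D_\ell\le\eta a$ and that, for all $0\le s<t\le\ell$,

$$\Big|\sum_{s<u\le t}\xi_u\Big|+\Big|\sum_{s<u\le t}\zeta_u\Big|\le\eta(t-s)+a^{1/3}.$$

We fix $\eta$ small enough, independently of $\Omega$, for the estimates below. The Azuma–Hoeffding and Markov inequalities give

$$\mathbb P(\mathfrak G^c)\le C\ell^2e^{-ca^{1/3}}+\mathbb ED_\ell/(\eta a).$$

We collect all errors in the random variable

$$\Theta:=a^{1/3}+D_\ell+a\mathbf 1_{\mathfrak G^c}+\mathbf 1_{\{m>2\}}\max_{t\le\ell}\Big|\sum_{1\le u\le t}q(\xi_u)\Big|.$$

By Doob's inequality,

$$\mathbb E\Theta\le C(a^\vartheta+\mathbb ED_\ell), \tag{15}$$

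where $\vartheta=1/3$ if $m=2$ and $\vartheta=1/2$ if $m>2$. In both cases $\vartheta<\gamma$.

*Step 3: the engine is rarely interrupted.* Work on $\mathfrak G$. For small $\eta$ and large $L$ and $\Omega$, equation (10) shows that Lemma 3(b) applies. All engine steps before time $\ell$ therefore lie in the two windows

$$[t_p-a/10,\ t_p+11a/10],\qquad p=0,1.$$

Let $[s_p,s_p')$ be the smallest integer interval that contains the engine steps of window $p$. Its length is at most $2a$. If window $0$ has no engine steps, we omit it.

An erase step $t\in[s_p,s_p')$ is of one of two kinds.

- It has $i_t=3$ and $t\le t_p+a/10$. Then only the indices $3$ and $1$ occur in $[s_p,t]$. By (10), $U_1-U_3$ increases over this interval by at least $(t-s_p)/2-C\Theta$. It is nonnegative at $s_p$ and nonpositive at $t$, so $t-s_p\le C\Theta$.
- It has $i_t=2$ and $t\ge t_p+9a/10$. The same argument, applied to $U_2-U_1$ on $[t,s_p'-1]$, gives $s_p'-t\le C\Theta$.

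Thus $[s_p,s_p')$ contains at most $C\Theta$ erase steps.

We also need two stopping times, defined on the whole probability space.

- Let $\underline s$ be the first integer $t\ge t_1-a/10$ at which $i_t=1$ or $t\ge t_1+a/5$.
- Let $\bar s$ be the first integer $t\ge t_1+4a/5$ at which $i_t\ne1$ or $t\ge t_1+6a/5$.

We always have $a/2\le\bar s-\underline s\le2a$ and $\bar s\le\ell$. On $\mathfrak G$, the preceding analysis gives $\underline s=s_1$ and $0\le s_1'-\bar s\le C\Theta$. Off $\mathfrak G$, we have $\Theta\ge a$. So, in all cases, $[\underline s,\bar s)$ contains at most $C\Theta$ erase steps.

*Step 4: the register is erased.* On $\mathfrak G$, if $[s,t)\subset[0,\ell)$ consists of erase steps, then

$$\Gamma(z_t)\le\big(\Gamma(z_s)-\epsilon(t-s)/4\big)_++C\Theta. \tag{16}$$

To see this, sum (14) over the longest final part of $[s,t)$ on which $\Gamma\ge C_0\mu$, and take $\eta\le\epsilon/4$. Either that part starts at $s$, or $\Gamma\le C$ where it starts.

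In particular, $\Gamma(z_{s_0})\le\Gamma(z_0)+C\Theta$. Across either interval $[s_p,s_p')$, the norm $\Gamma$ grows by at most $2(\rho+1)a+C\Theta$. Each of these intervals is followed within the round by at least $(\Lambda-2)a$ consecutive erase steps. At least as many precede $s_1$ when window $0$ is omitted. By (5) and (16),

$$\max\{\Gamma(z_{\underline s}),\Gamma(z_\ell)\}\le\big(\Gamma(z_0)-a\big)_++C\Theta. \tag{17}$$

This also holds off $\mathfrak G$, because $\Theta\ge a$ there and the register moves by at most $B\ell$.

*Step 5: the gain.* Suppose first that $\Gamma(z_0)\le a$. On $\mathfrak G$, Step 3 shows that window $p$ contributes at least

$$f(z_{s_p'})-f(z_{s_p})-C\Theta$$

to $Q_\ell$. If $m>2$, engine strategies have zero $q$-coordinate, so $|q_{s_p'}|\le|q_{s_p}|+C\Theta$. By (9), for every $m\geq2$ the contribution is then at least

$$c|\hat z_{s_p'}|-C\Gamma(z_{s_p})-C\Theta.$$

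Adding the two windows and using Step 4, we get

$$Q_\ell\ge c|\hat z_{\bar s}|-C\Gamma(z_0)-C\Theta. \tag{18}$$

This holds off $\mathfrak G$ as well, since $|Q_\ell|$ and $|\hat z_{\bar s}|$ are at most $Ca$.

From time $\underline s$ on, $\hat z$ is a level-$(m-1)$ run with the projected noise. At an engine step, the projection of $w_t$ satisfies (R1), and we keep $\delta_t$. At an erase step, we substitute any level-$(m-1)$ maximizer and replace $\delta_t$ by $3B$. By Step 3, the errors of this run up to time $\bar s$ sum to at most $C\Theta$. By (17), $|\hat z_{\underline s}|\le C\Theta$. The induction hypothesis, with $T=a/2$, therefore gives

$$\mathbb E|\hat z_{\bar s}|\ge ca^\gamma-C\,\mathbb E\Theta.$$

Combining this with (17) and (18),

$$\mathbb E\big[Q_\ell+K\Gamma(z_0)-K\Gamma(z_\ell)\big]\ge ca^\gamma+(K-C)\Gamma(z_0)-C(1+K)\mathbb E\Theta. \tag{19}$$

Suppose instead that $\Gamma(z_0)>a$. Then $Q_\ell\ge-Ca$ and (17) show that the left side of (19) is at least

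$$(K-C)a-CK\,\mathbb E\Theta.$$

Fix $K$ so that $K-C\ge1$ in both estimates. Then fix $L$ so large that the term $a^\vartheta$ in (15) is absorbed for all $a\ge L$. By (11), if $K'$ is large enough in terms of $\Omega$,

$$\mathbb E[Z_\ell-Z_0]\ge\begin{cases}ca^\gamma&\text{if }\Gamma(z_0)\le a,\\ ca&\text{if }\Gamma(z_0)>a.\end{cases}$$

In the first case, (12) gives $Z_0\ge(c\Omega-C-K)a\ge a$ for large $\Omega$. Since $\ell\le5\Lambda a$, the lemma follows in both cases.

*Step 6: small amplitude.* Let $a<L$. By Lemma 3(a), there is an integer $T_0$, independent of $\Omega$, such that $\mathbb E[P_{T_0}+CD_{T_0}]\ge1$ for all large $\Omega$. Take $\ell=T_0$. Both $Q$ and $\Gamma(z)$ change by at most $CT_0$ during the round. By (11), for large $\Omega$ and $K'$,

$$\mathbb E[Z_\ell-Z_0]\ge\Omega-C(1+K)T_0\ge T_0.\qquad∎$$

#### 3.1.5 Many Rounds

We now complete the proof of Lemma 2. Apply Lemma 4 repeatedly, obtaining times $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+\ell_j$. Since $D\ge0$ and $\gamma<1$,

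$$\mathbb E[Z_{\sigma_{j+1}}-Z_{\sigma_j}\mid\mathcal H_{\sigma_j}]\ge c\,\ell_j\max\{1,Z_{\sigma_j}\}^{\gamma-1}.$$

Let $j^*$ be the first index with $\sigma_{j^*}\ge\tau$. It is a bounded stopping time for the submartingale $(Z_{\sigma_j})$. Put

$$\mathfrak b:=1+|Z_0|+\mathbb E|Z_{\sigma_{j^*}}|.$$

By Doob's maximal inequality, $\max_{j\le j^*}Z_{\sigma_j}<2\mathfrak b$ with probability at least $1/2$. On that event, the conditional gains of the first $j^*$ rounds sum to at least $cT(2\mathfrak b)^{\gamma-1}$. Hence $\mathfrak b\ge cT\mathfrak b^{\gamma-1}$, that is,

$$\mathfrak b\ge cT^{1/(2-\gamma)}=cT^{m/(m+1)}. \tag{20}$$

It remains to replace $\sigma_{j^*}$ by $\tau$. Let $\sigma$ and $\ell$ be the start and the length of the last round, so that $\sigma<\tau\le\sigma+\ell$. Put $Y^*:=\max_{t\le4T}|Y_t|$. By Lemma 4 and (13),

$$\ell\le C(1+a_\sigma)\le C\big(1+a_\tau+Y^*+D_\tau+\ell/\Omega\big).$$

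We now fix $\Omega=\Omega_m$ large enough for Lemma 4 and for the last term to be absorbed. Then $\ell\le C(1+|y_\tau|+Y^*+D_\tau)$, and $\mathbb EY^*\le C\sqrt T$.

With $\Omega$ fixed, $|Z_t|\le C'(|y_t|+D_t)$ for a constant $C'$, and $y$ and $D$ have bounded increments. Therefore

$$\mathfrak b\le C''\Big(\mathbb E\big[1+|y_0|+|y_\tau|+D_\tau\big]+\sqrt T\Big).$$

Since $m/(m+1)>1/2$, comparison with (20) proves (8) for large $T$. For bounded $T$, it holds after decreasing $\kappa_m$. This proves Lemma 2, and with it Theorem 1. ∎

### 3.2 Proof of Theorem 2

In this subsection, constants depend only on the game. Let $\beta:=1-1/N$ and, for $s\le t$, define

$$\mathcal E(s,t):=N\big[G(X_t)-\beta^{t-s}G(X_s)\big].$$

This measures how far the gap exceeds its mean-field rate of decay. For $s\le u\le t$,

$$\mathcal E(s,t)\le\mathcal E(s,u)_++\mathcal E(u,t),\qquad\mathcal E(s,t)\le C(t-s). \tag{21}$$

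Iterating (2) gives, for $s<t$,

$$X_t=\tilde x+\frac1N\sum_{s\le u<t}\beta^{t-1-u}\big(X_u-\mathbf e^{I_{u+1}}\big),\qquad\tilde x:=\beta^{t-s}X_s+(1-\beta^{t-s})\bar b,$$

where $\bar b$ is a convex combination of the vectors $\mathbf e^{b_u}$ with $s\le u<t$.

Fix a window of $N$ revisions. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/N$ all $s<t$ in this window satisfy

$$N|X_t-\tilde x|\le C\sqrt{(t-s)\log N}. \tag{22}$$

The next two lemmas hold on this event, for $s<t$ in the window. Call a strategy *$\theta$-optimal* at a state if its payoff there is within $\theta/N$ of the maximum.

**Lemma 5.** *If all strategies adopted during $[s,t)$ are $\theta$-optimal at $X_t$, then*

$$\mathcal E(s,t)\le\theta+C\sqrt{(t-s)\log N}.$$

**Proof.** By hypothesis, $G(X_t)\le\langle\bar b-X_t,\mathcal F(X_t)\rangle+\theta/N$. By (22), we may replace $X_t$ by $\tilde x$ in the inner product at a cost of $C\sqrt{(t-s)\log N}/N$.

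The vector $\tilde x-X_s$ is a positive multiple of $\bar b-X_s$, so contractivity gives

$$\langle\bar b-\tilde x,\mathcal F(\tilde x)\rangle=\beta^{t-s}\langle\bar b-X_s,\mathcal F(\tilde x)\rangle\le\beta^{t-s}\langle\bar b-X_s,\mathcal F(X_s)\rangle\le\beta^{t-s}G(X_s).\qquad∎$$

Define the dimension of a set of strategies as the dimension of the affine hull of their payoff functions. It is at most $d$.

Suppose that $S'\subset S$ are sets of equal dimension. Then each payoff function of $S$ is an affine combination of those of $S'$. There are finitely many such pairs, so the coefficients can be taken uniformly bounded. Hence, if all strategies in $S'$ are $\theta$-optimal at a state, all strategies in $S$ are $C\theta$-optimal there.

**Lemma 6.** *If the strategies adopted during $[s,t)$ have dimension at most $j$, and $T:=t-s$, then*

$$\mathcal E(s,t)\le C_j\,T\Big(\frac{\log N}T\Big)^{1/(j+2)}.$$

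**Proof.** By (21), we may assume that $T\ge\log N$. If $j=0$, all adopted strategies have the same payoff function as $b_{t-1}$. They are therefore $C$-optimal at $X_t$, and Lemma 5 applies.

For $j\ge1$, we follow the induction of Robinson (1951). Put

$$T':=\big\lceil T(\log N/T)^{1/(j+2)}\big\rceil\le T.$$

Cut $[s,t)$ into at most $2T/T'$ consecutive pieces of length at most $T'$. Let $u$ be the right endpoint of the last piece whose adopted strategies have dimension $j$, and let $u=s$ if there is no such piece.

The strategies adopted in that piece are $CT'$-optimal at $X_u$. By the observation preceding the lemma, so are all strategies adopted during $[s,u)$, with a larger $C$. Lemma 5 gives

$$\mathcal E(s,u)\le C\big(T'+\sqrt{T\log N}\big)\le CT'.$$

Each later piece has dimension at most $j-1$. By the induction hypothesis, their total contribution in (21) is at most

$$2C_{j-1}T\Big(\frac{\log N}{T'}\Big)^{1/(j+1)}\le2C_{j-1}T\Big(\frac{\log N}T\Big)^{1/(j+2)}.\qquad∎$$

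Apply Lemma 6 with $j=d$, and use the boundedness of $G$ when (22) fails. For $0\le t-s\le N$, we obtain

$$\mathbb E[G(X_t)]\le\beta^{t-s}\,\mathbb E[G(X_s)]+C(\log N/N)^{1/(d+2)}.$$

Since $\beta^N\le1/e$, iterating over consecutive windows gives

$$\mathbb E[G(X_t)]\le\beta^tG(\mathrm x_0)+C(\log N/N)^{1/(d+2)}\qquad\text{for all }t\ge0.$$

Finally, the number of revisions up to continuous time $t$ is a Poisson variable $\mathbb I$ with mean $\lambda Nt$, independent of the chain. As $\mathbb E[\beta^{\mathbb I}]=e^{-\lambda t}$, Theorem 2 follows. ∎

## References

J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

M. Benaïm and J. W. Weibull. Deterministic approximation of stochastic evolution in games. *Econometrica*, 71(3):873–903, 2003.

C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *55th IEEE Symposium on Foundations of Computer Science*, pages 11–20, 2014.

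N. Gast and B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation*, 69(12):623–642, 2012.

I. Gilboa and A. Matsui. Social stability and equilibrium. *Econometrica*, 59(3):859–867, 1991.

J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 144(4):1665–1693, 2009.

S. Kara and N. C. Martins. Differential equation approximations for population games using elementary probability. arXiv:2312.07598, 2023.

T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability*, 7(1):49–58, 1970.

S. Park, N. C. Martins, and J. S. Shamma. Payoff dynamics models and evolutionary dynamics models: Feedback and convergence to equilibria. arXiv:1903.02018, 2019.

J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301, 1951.

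G. Roth and W. H. Sandholm. Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization*, 51(1):525–555, 2013.

W. H. Sandholm. *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

H. N. Shapiro. Note on a computation method in the theory of games. *Communications on Pure and Applied Mathematics*, 11(4):587–593, 1958.

Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
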